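# The Price of Anarchy of Safe and Envy-Free Mechanisms for the Asymmetric One-Sided Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $m$ items to $n\le m$ agents with additive, unit-sum valuations. For two Probabilistic Serial mechanisms, Jiang, Ndiaye, Vetta and Wu bounded the price of anarchy between $\Omega(\min\{n,\sqrt n+\log m\})$ and $O(\sqrt n\log m)$. We determine how far such bounds can be improved by any mechanism that offers its agents comparable protection. We consider mixed Nash equilibria of mechanisms that give each agent $m/n$ items in expectation, and that have finite strategy sets, or compact ones with a continuous allocation rule.

A mechanism is *safe* if each agent can secure, in expectation, $k/n$ of its top $k$ items for all $k$ at once. Our first main result is that the optimal price of anarchy of a safe mechanism is
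$$\Theta\big(\min\{n,\ \sqrt n+\log m\}\big).$$
A mechanism is *$\alpha$-envy-free* if each agent can ensure that, for all $k$, nobody receives more than $\alpha$ times as much of its top $k$ items as it does. Our second main result is that, for every $\alpha\ge1$, the optimal price of anarchy of such a mechanism is
$$\Theta\left(\sqrt n+\min\left\{\frac n\alpha,\ \sqrt{\frac{n\log m}{\alpha}}\right\}\right).$$
Thus safety costs an additive term in the number of items, whereas envy-freeness costs a multiplicative one.

## 1 Introduction

In the *one-sided allocation problem*, items are divided among agents without money, and an agent may want many items. Course allocation and estate division are typical examples. In the matching version of the problem, the best possible price of anarchy is $\Theta(\sqrt n)$, and Probabilistic Serial attains it [4]. The strong fairness properties of that mechanism are therefore free, up to a constant factor.

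Jiang et al. [10] found that, with multi-unit demands, the price of anarchy of Probabilistic Serial grows with the number of items. Is this a defect of one mechanism, or is it forced by the protection that the mechanism offers? We show that it is forced, and we find the optimal price of anarchy at each level of protection.

### 1.1 Background

In Probabilistic Serial (PS), due to Bogomolnaia and Moulin [3], each agent consumes its favorite remaining item at unit speed. The amounts consumed are the allocation probabilities. Christodoulou et al. [4] determined its price of anarchy for matchings. They also showed that any matching mechanism with *safety strategies* has price of stability $\Omega(\sqrt n)$.

Jiang et al. [10] extended this study to additive valuations and introduced Cardinal Probabilistic Serial (CPS). For both PS and CPS they gave an upper bound of $O(\sqrt n\log m)$ and a lower bound of $\Omega(\min\{n,\log m\})$. They conjectured that the answer is $\Theta(\min\{n,\sqrt n\log m\})$. Their lower bounds for general classes of mechanisms, including safe ones, are $\Omega(\sqrt n)$.

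Under truthful reporting, Halpern and Shah [9] showed that every ordinal rule loses a factor approaching $n$ when $m$ is exponentially large. Garg, Tao and Végh [7] gave tight logarithmic bounds on the Pareto and Nash welfare losses of PS. Multiplicative envy was recently studied for Random Priority by Connor et al. [5]. The trading post game of Shapley and Shubik [12] has price of anarchy $\Theta(\sqrt n)$ [14], but it does not equalize the numbers of items that the agents receive.

### 1.2 Overview and Results

Section 2 defines the model. The table gives the optimal mixed price of anarchy for $m\ge n$, among mechanisms that are *fair* (equal expected numbers of items) and *regular* (finite, or compact and continuous).

| Protection | Optimal price of anarchy |
|---|---|
| safe | $\Theta(\min\{n,\sqrt n+\log m\})$ |
| envy-free | $\Theta(\min\{n,\sqrt{n\log m}\})$ |
| $\alpha$-envy-free | $\Theta(\sqrt n+\min\{n/\alpha,\sqrt{(n\log m)/\alpha}\})$ |

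The first row says that the lower bounds of [10] hold for every safe mechanism and cannot be raised for that class. The last row says that a price of anarchy of $O(\sqrt n)$ is attainable exactly when $\alpha=\Omega(\min\{\sqrt n,\log m\})$. PS attains the second row. It is therefore an optimal envy-free mechanism, and the bound conjectured in [10] is too large for it.

Section 3 introduces *Paced Probabilistic Serial*, in which agents bid for consumption speed, and states the main theorems. Section 4 analyses two bidding strategies. Section 5 proves the upper and lower bounds. In Section 6 we show that a safe mechanism whose safety strategies produce ordinally efficient outcomes can beat PS by a factor of at most $O(\sqrt{\log n})$. We also show that the last row is attained by ordinal mechanisms, provided they may use the names of the items.

## 2 The One-Sided Allocation Problem

Let $I=[n]$ be the agents and $J=[m]$ the items, with $2\le n\le m$. Agent $i$ has values $v_i(j)\ge0$ with $\sum_jv_i(j)=1$. Logarithms are base 2 and all implied constants are absolute.

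An *allocation* is a non-negative matrix $x$ with $\sum_ix_{ij}=1$ for each item $j$. We write $x_i(S)=\sum_{j\in S}x_{ij}$. The payoff of agent $i$ is $v_i(x_i)=\sum_jv_i(j)x_{ij}$. The social welfare $SW$ is the sum of the expected payoffs, and $OPT=\sum_j\max_iv_i(j)$.

A *mechanism* gives each agent a set of strategies and maps each strategy profile $s$ to an allocation $x(s)$. Strategies may be rankings, valuations or any other messages. The mechanism is *fair* if $x_i(J)=m/n$ always holds. It is *regular* if its strategy sets are compact metric spaces and $x(\cdot)$ is continuous. In particular, every ordinal mechanism is regular. We use Glicksberg's theorem [8]: a game with finitely many players, non-empty compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium.

The *price of anarchy* is the supremum of $OPT/SW$ over valuations and mixed Nash equilibria. Our upper bounds cover more general distributions over profiles. In a *correlated equilibrium*, no agent gains by changing its strategy as a function of the strategy drawn for it. In a *coarse correlated equilibrium*, no agent gains by switching to a fixed strategy.

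A *ranking* is a strict order on $J$, and a *prefix* is the set of its first $k$ items, for some $k$. A valuation is *consistent* with a ranking if it is non-increasing along it. Such a valuation is a non-negative combination of indicators of prefixes. Bounds on the amounts received from prefixes therefore imply bounds on payoffs.

Fix an agent $i$ and a ranking $\pi$.

- A *safety strategy* guarantees $x_i(P)\ge |P|/n$ for every prefix $P$ of $\pi$, whatever the other agents play.
- An *$\alpha$-envy-free strategy* guarantees $\alpha\, x_i(P)\ge x_{i'}(P)$ for every prefix $P$ of $\pi$ and every agent $i'$, whatever the other agents play.

A mechanism is *safe*, or *$\alpha$-envy-free*, if every agent has such a strategy for every ranking. The first notion is that of [4, 10]. For an ordinal mechanism, the second holds if truthful outcomes always satisfy $\alpha\,v_i(x_i)\ge v_i(x_{i'})$.

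We say *envy-free* when $\alpha=1$. Summing over $i'$ shows that an envy-free strategy is a safety strategy. Truthtelling in PS is envy-free, as are sequential bidding in CPS and truthtelling in the Repeated Random Priority mechanism of [10]. In each case, while part of $P$ remains, agent $i$ takes from $P$ at least as fast in expectation as anybody else.

## 3 The Paced Probabilistic Serial Mechanism

Our upper bounds use a mechanism in which agents choose *when* to consume quickly. Consumption at varying speeds already appears in [3]. We set the speeds by a capped version of the trading post.

### 3.1 A Paced Variant of Probabilistic Serial

The mechanism $\mathrm{PPS}_g$ has a parameter $g\in\{1\}\cup[2,\infty]$. We define it for any number $K\in[n]$ of participants, because we will also run it on subsets of the agents.

Let $L=\lfloor\log m\rfloor$ and $N=L+1$. The time interval $[0,m/K]$ consists of *bidding phases* $z=0,\dots,L$, followed by a *final phase*. Phase $z$ has length $2^z/(16K)$, so it ends at a time $T_z<2^z/(8K)$. Its *cap* is
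$$g_z=\min\{g,\ 2^{1+(L-z)/2}\}.$$

Agent $i$ submits a ranking $\pi_i$ and bids $b_{iz}\ge1$ with $\sum_zb_{iz}=2N$. Let $\lambda_z$ be the least number satisfying $\sum_i\min\{g_z,\lambda_zb_{iz}\}=K$. The speed of agent $i$ in phase $z$ is
$$w_{iz}=\frac{1+h_{iz}}2,\qquad\text{where } h_{iz}=\min\{g_z,\lambda_zb_{iz}\}.$$
Writing $B_z=\sum_ib_{iz}$, we have $\lambda_z\ge K/B_z$. Hence
$$h_{iz}\ge\min\{g_z,\ Kb_{iz}/B_z\}.\tag{1}$$

In the final phase, each agent has the constant speed that brings its total consumption to $m/K$. At all times, an agent consumes the first remaining item in its ranking. The amounts consumed form the allocation. We write $W_i(t)$ for the total consumption of agent $i$ up to time $t$.

**Lemma 3.1.** *$\mathrm{PPS}_g$ is well defined, fair and regular. For $g=1$ it is PS, and for $2\le g<\infty$ it is $(g+1)$-envy-free. Moreover, $x_i(P)\ge|P|/(2K)$ for every prefix $P$ of $\pi_i$.*

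*Proof.* Since $w_{iz}\le g_z$ and $\sum_{k\ge0}2^{-k/2}<4$,
$$W_i(T_L)\le\frac{2^L}{8K}\sum_{z=0}^L2^{-(L-z)/2}\le\frac m{2K}.$$
The final phase has length between $7m/(8K)$ and $m/K$, so its speeds lie in $[\frac12,\frac87]$. In every phase the speeds sum to $K$. Thus the items run out at time $m/K$, when each agent has consumed $m/K$. Continuity is checked in Appendix A.

If $g=1$, all speeds equal 1. If $g\ge2$, they lie in $[\frac12,\frac{g+1}2]$. Let $t$ be the time at which a prefix $P$ of $\pi_i$ runs out. Then $x_i(P)=W_i(t)$ and $x_{i'}(P)\le W_{i'}(t)$, which gives the envy bound. Finally, $t\ge|P|/K$ and $W_i(t)\ge t/2$. ∎

### 3.2 An Example

Take two agents, two items and $g=2$. The phases have lengths $\frac1{32},\frac2{32},\frac{29}{32}$. Suppose A bids $(3,1)$ and B bids $(1,3)$. Then A has speeds $\frac54,\frac34,\frac{117}{116}$, and B has speeds $\frac34,\frac54,\frac{115}{116}$.

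If both rank item 1 first, it runs out at time $\frac12$, and A receives about $0.496$ of it. So a truthful ranking need not give a safety strategy. We will restore safety by making participation optional.

### 3.3 The Social Welfare of Equilibria

We can now state the main results.

**Theorem 3.2.** *Let $2\le n\le m$. Every regular, fair, safe mechanism has price of anarchy*
$$\Omega(\min\{n,\sqrt n+\log m\}).$$
*Some regular, fair, safe mechanism matches this bound, even for correlated equilibria.*

**Theorem 3.3.** *Let $2\le n\le m$ and $\alpha\ge1$. Every regular, fair, $\alpha$-envy-free mechanism has price of anarchy*
$$\Omega\left(\sqrt n+\min\left\{\frac n\alpha,\sqrt{\frac{n\log m}\alpha}\right\}\right).$$
*Some regular, fair, $\alpha$-envy-free mechanism matches this bound, even for coarse correlated equilibria.*

## 4 Targeted and Proportional Bidding

We study two deviations in $\mathrm{PPS}_g$. *Targeted bidding* pursues the bundle that an agent receives in the optimal allocation. *Proportional bidding* secures a payoff of at least $1/K$, with no constant-factor loss. We first bound the indirect effects of a deviation.

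### 4.1 The Effect of a Deviation

Comparisons between consumption processes are used in [4, 10, 13]. We need a version for sets of items and variable speeds. Let $r_j(t)$ be the amount of item $j$ remaining at time $t$, and let $r_X(t)=\sum_{j\in X}r_j(t)$. Primes refer to a second run of the mechanism with the same participants.

**Lemma 4.1.** *Suppose all agents outside a set $C$ use the same ranking in both runs. Then*
$$\sum_j\big(r_j(t)-r'_j(t)\big)^+\le\int_0^t\Big(\sum_{i\in C}w'_i+\sum_{i\notin C}(w'_i-w_i)^+\Big).$$

*Proof.* The left side is continuous, piecewise linear and initially zero. Let $U=\{j:r_j(t)>r'_j(t)\}$. At all but finitely many times, its derivative is the rate at which $U$ is consumed in the second run, minus that rate in the first.

An agent $i\in C$ contributes at most $w'_i$. An agent not consuming from $U$ in the second run contributes at most zero.

Suppose $i\notin C$ is consuming $j\in U$ in the second run. Item $j$ is available in the first run, so there $i$ consumes either $j$ or an item ranked above it. Such an item is exhausted in the second run, and so also lies in $U$. Hence $i$ contributes $w'_i-w_i$. ∎

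**Lemma 4.2.** *Suppose only agent $i$ changes its strategy. Let $X$ be a prefix of its new ranking and let $t\le T_L$. By time $t$ in the new run, the amount of $X$ consumed by $i$ is at least*
$$\min\{W'_i(t),\ r_X(t)-W_i(t)\}.$$

*Proof.* In a bidding phase, a change in $\lambda_z$ moves the speeds of all the other agents in the same direction. The total speed is fixed, so
$$\sum_{i'\ne i}(w'_{i'}-w_{i'})^+=(w_i-w'_i)^+\le w_i.$$

If part of $X$ remains at time $t$ in the new run, then $i$ has consumed $W'_i(t)$ of $X$. Otherwise $X$ runs out at some time $t'\le t$, and $i$ has consumed $W'_i(t')$ of it. Lemma 4.1 with $C=\{i\}$ then gives
$$r_X(t)\le r_X(t')\le W'_i(t')+W_i(t')\le W'_i(t')+W_i(t).\qquad∎$$

### 4.2 Targeted Bidding

Fix an optimal partition $(S_i)_{i\in I}$ of the items. The next lemma is a smoothness-type inequality in the spirit of Roughgarden [11]. The deviations depend only on the valuations.

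**Lemma 4.3.** *There are strategies $s_i^*$, with integer bids, that have the following property. Let $s$ be any profile of $\mathrm{PPS}_g$ run on a set $E\subseteq I$ of $K\ge1$ agents, and let $0<\theta\le\frac12$. Then*
$$\sum_{i\in E}v_i\big(x_i(s_i^*,s_{-i})\big)\ge\frac\theta{32}\left(\frac38OPT-\sum_{i\notin E}v_i(S_i)-6\theta K-N\left\lfloor\frac{\theta K}g\right\rfloor\right).$$

*Proof.* We begin by dividing the optimal welfare into layers. Let $a_j=\max_{i\in I}v_i(j)$. Index the items so that $a_1\ge\dots\ge a_m$, and set $a_j=0$ for $j>m$. For $0\le z\le L$, define
$$\delta_z=a_{2^z}-a_{2^{z+1}},\qquad X_{iz}=S_i\cap[2^z],\qquad\mu_{iz}=\delta_z|X_{iz}|,\qquad M_z=\sum_{i\in I}\mu_{iz}=2^z\delta_z.$$
For each item $j$, the sum $\sum_{z:2^z\ge j}\delta_z$ equals $a_{2^{\lceil\log j\rceil}}$, which lies between $a_{2j-1}$ and $a_j$. Consequently, for every allocation $x$,
$$v_i(x_i)\ge\sum_z\delta_z\,x_i(X_{iz}),\qquad\sum_z\mu_{iz}\le v_i(S_i)\le1,\qquad M:=\sum_zM_z\ge\frac{OPT}2.\tag{2}$$

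The strategy $s_i^*$ ranks $S_i$ first, in order of index. Each $X_{iz}$ is then a prefix. It uses integer bids $b^*_{iz}\ge\lfloor N\mu_{iz}\rfloor+1$ with total $2N$, which is possible by (2).

Next we bound what a deviating agent receives from each layer. Using the quantities of the run on $s$, set
$$d_{iz}=|X_{iz}|-r_{X_{iz}}(T_z)+W_i(T_z)\ge0\quad(i\in E),\qquad\beta_z=B_z/N.$$
For fixed $z$ the sets $X_{iz}$ are disjoint, and $KT_z$ units are consumed by time $T_z$. Also, each participant bids $2N$ in total. Thus
$$\sum_{i\in E}d_{iz}\le2KT_z\le\frac{2^z}4,\qquad\sum_z\beta_z=2K.\tag{3}$$

Suppose $i\in E$ deviates to $s_i^*$. Its fraction of the bids in phase $z$ is at least
$$\frac{b^*_{iz}}{b^*_{iz}+B_z}\ge\frac{\mu_{iz}}{\mu_{iz}+\beta_z}\ge\frac{\mu_{iz}}{M_z+\beta_z}.$$
Count only its consumption in phase $z$. By (1) and the identity $2^z\mu_{iz}=|X_{iz}|M_z$,
$$W'_i(T_z)\ge\frac1{32}\min\left\{\frac{2^zg_z}K,\ |X_{iz}|\frac{M_z}{M_z+\beta_z}\right\}.\tag{4}$$

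Call a pair $(i,z)$, with $i\in I$, *bad* if it falls in one of the following cases. In each case we bound the sum of $\mu_{iz}$ over such pairs.

**Case I:** $i\notin E$. By (2), the sum is at most $\sum_{i\notin E}v_i(S_i)$.

**Case II:** $M_z<\theta(M_z+\beta_z)$. Then $M_z<2\theta\beta_z$. By (3), the sum is at most $4\theta K$.

**Case III:** $\theta|X_{iz}|>2^zg_z/K$. Since $\sum_i|X_{iz}|=2^z$, at most $\lfloor\theta K/g_z\rfloor$ agents satisfy this for a given $z$. Each has $\mu_{iz}\le1$. So the sum is at most
$$\sum_z\left(\left\lfloor\frac{\theta K}g\right\rfloor+\frac{\theta K}{2^{1+(L-z)/2}}\right)\le N\left\lfloor\frac{\theta K}g\right\rfloor+2\theta K.$$

For every other pair, (4) gives $W'_i(T_z)\ge\frac\theta{32}|X_{iz}|$. By Lemma 4.2, the deviating agent receives at least $\frac\theta{32}(|X_{iz}|-d_{iz})$ of $X_{iz}$. This is trivially true if that quantity is negative.

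Multiply by $\delta_z$ and sum over these pairs. By (2) and (3), the deviation payoffs total at least
$$\frac\theta{32}\Big(M-\sum_{(i,z)\text{ bad}}\mu_{iz}-\frac M4\Big).$$
As $\frac34M\ge\frac38OPT$, the lemma follows. ∎

### 4.3 Proportional Bidding

**Lemma 4.4.** *Let $g\ge2$. Each agent $i$ has a strategy in $\mathrm{PPS}_g$, with a ranking consistent with $v_i$, that guarantees a payoff of at least $1/K$. The strategy does not depend on $K$.*

*Proof.* Measure time by the total consumption $u=Kt\in[0,m]$. On this scale the phases do not depend on $K$. Let $f(u)$ be the $(\lfloor u\rfloor+1)$-st largest value of agent $i$. Then $f$ is non-increasing and $\int_0^mf=1$.

At most $\lfloor u\rfloor$ items are exhausted at moment $u$. With a consistent ranking, the payoff is therefore at least $\frac1K\int_0^mw_if$. It suffices to choose bids that guarantee $\int_0^m(w_i-1)f\ge0$.

Let $\bar f$ be the average of $f$ over the final phase, and put
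$$c_z=\int_{\text{phase }z}(f-\bar f)\ge0.$$
Fairness gives $\int_0^m(w_i-1)=0$, and $w_i$ is constant in the final phase. Hence
$$\int_0^m(w_i-1)f=\int_0^m(w_i-1)(f-\bar f)=\frac12\sum_zc_z(h_{iz}-1).$$
If every $c_z$ is zero, any bids will do. Otherwise, choose $\kappa>0$ so that the bids $b_{iz}=\max\{1,c_z/\kappa\}$ sum to $2N$.

Let $\bar b_z=B_z/K\ge1$ be the average bid. We have $g_z\ge2$, and $\min\{2,y\}\ge2-1/y$ for all $y>0$. So (1) gives $h_{iz}-1\ge1-\bar b_z/b_{iz}$. Therefore
$$\sum_zc_z(h_{iz}-1)\ge\sum_z\frac{c_z}{b_{iz}}(b_{iz}-\bar b_z)\ge\kappa\sum_z(b_{iz}-\bar b_z)=0.$$
The second inequality holds term by term. Either $c_z/b_{iz}=\kappa$, or else $c_z/b_{iz}<\kappa$ and $b_{iz}=1\le\bar b_z$. ∎

## 5 The Price of Anarchy

We prove the upper bounds first and then the matching lower bounds.

### 5.1 An Upper Bound with Bounded Envy

*Proof of the upper bound in Theorem 3.3.* Take $g=1$ if $\alpha<3$, and $g=\alpha-1$ otherwise. Then $g\ge\alpha/3$, and $\mathrm{PPS}_g$ is regular, fair and $\alpha$-envy-free.

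Consider any coarse correlated equilibrium. By Lemma 3.1, a truthful ranking secures a payoff of $1/(2n)$, so $SW\ge\frac12$. Each agent also receives at least its expected payoff from $s_i^*$. Taking expectations in Lemma 4.3, with $E=I$, gives
$$\frac{OPT}{SW}\le\frac83\left(\frac{32}\theta+12\theta n+2N\left\lfloor\frac{\theta n}g\right\rfloor\right).$$
The choice $\theta=\frac12(n+nN/g)^{-1/2}$ yields $O(\sqrt n+\sqrt{nN/g})$. The choice $\theta=\frac12\min\{n^{-1/2},g/n\}$ makes the last term vanish and yields $O(\sqrt n+n/g)$. Take the better of the two. ∎

### 5.2 An Upper Bound with Safety Strategies

We can make any mechanism safe by letting an agent stay out and keep $1/n$ of every item. But then it is an equilibrium for everybody to stay out, and the price of anarchy is $n$.

We therefore add a small reward for entering, an idea reminiscent of virtual implementation [1]. The reward must respect the guarantees of those who stay out. So it takes the form of a swap that both parties prefer.

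**The mechanism.** Each agent $i$ submits a *reserve ranking* $\rho_i$. It also either stays out, or enters with a strategy $(\pi_i,b_i)$ for $\mathrm{PPS}_\infty$. Let $E$ be the set of entrants and $K=|E|$. The output is the average of two allocations.

- *The market allocation.* Each agent outside $E$ receives $1/n$ of every item. Each entrant receives $K/n$ times its allocation under $\mathrm{PPS}_\infty$ run on $E$.
- *The swap allocation.* Start with $1/n$ of every item for every agent. Draw uniformly an ordered pair $(i,i')$ of distinct agents and an ordered pair $(j,j')$ of distinct items. Suppose that $i\in E$, that $\pi_i$ ranks $j$ above $j'$, and that $\rho_{i'}$ ranks $j'$ above $j$. Then $i$ exchanges its share of $j'$ for the share of $j$ held by $i'$. Otherwise nothing changes. Take the expected result.

This mechanism is fair and regular. Staying out is a safety strategy for $\rho_i$, since the only swaps involving such an agent move its shares up that ranking.

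Let $H_m$ denote the $m$-th harmonic number.

**Lemma 5.1.** *In every correlated equilibrium, $\sum_{i\notin E}v_i(S_i)\le1+H_m$ almost surely.*

*Proof.* Consider this deviation for agent $i$. Whenever told to stay out, it keeps $\rho_i$ and enters with the strategy of Lemma 4.4. Fix a profile in which the deviation applies.

Its payoff in the market allocation was $1/n$, and by Lemma 4.4 it is still at least $1/n$. Swaps in which $i$ is the second agent are unaffected. Each new swap in which $i$ is the first agent weakly benefits it.

Suppose that $v_i$ is inconsistent with $\rho_{i'}$ for some $i'\ne i$. Then $\rho_{i'}$ ranks some $j'$ above some $j$ with $v_i(j)>v_i(j')$. The corresponding swap strictly benefits $i$.

The deviation never loses, so in equilibrium it gains with probability zero. Hence, almost surely, every agent $i\ne1$ who stays out has a valuation consistent with $\rho_1$. By the unit-sum condition, such an agent values the $k$-th item of $\rho_1$ at no more than $1/k$. The sets $S_i$ are disjoint, so these agents contribute at most $H_m$. Agent 1 contributes at most 1. ∎

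*Proof of the upper bound in Theorem 3.2.* Consider a correlated equilibrium. Safety gives $SW\ge1$, so $OPT/SW\le OPT\le n$. If $OPT\le8(1+H_m)$, we are done.

Otherwise, Lemma 5.1 shows that almost surely $\sum_{i\notin E}v_i(S_i)\le OPT/8$. In particular, $K\ge\frac78OPT$. Let agent $i$ deviate by using $s_i^*$ whenever it is told to enter. Apply Lemma 4.3 to each realized profile, with $g=\infty$ and $\theta=OPT/(48K)\le\frac12$. Counting only the market payoffs of entrants, we obtain
$$SW\ge\mathbb E\left[\frac K{2n}\cdot\frac\theta{32}\left(\frac38-\frac18-\frac18\right)OPT\right]=\frac{OPT^2}{24576\,n}.$$
Since $SW\ge1$, it follows that $OPT/SW\le OPT/\sqrt{SW}\le157\sqrt n$. ∎

### 5.3 Lower Bounds on the Price of Anarchy

The term $\sqrt n$ is known for $m=n$ [4, 10]. For completeness, we verify it for all $m\ge n$.

**Lemma 5.2.** *Every regular, fair mechanism has price of anarchy at least $\sqrt n/6$.*

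*Proof.* Let $k=\lfloor\sqrt n\rfloor$. Give $k$ agents uniform valuations on disjoint sets of $\lfloor m/k\rfloor$ items, and give the rest uniform valuations on $J$. Then $OPT\ge k\ge\sqrt n/2$.

In any fair allocation, each of the first $k$ agents has payoff at most $2k/n$, and every other agent has payoff $1/n$. So $SW\le3$. An equilibrium exists by regularity. ∎

The remaining bounds use nested valuations, as in [2, 9]. Given a ranking, a valuation has *type $z$* if it is uniform on the first $2^z-1$ items. An agent of type $z$ has value more than $\frac12$ for the items in positions $2^{z-1},\dots,2^z-1$. Thus agents of types $1,\dots,\ell$ can together obtain more than $\ell/2$ from the first $2^\ell-1$ items.

The task is to exhibit an equilibrium of an unknown mechanism. The key observation is that each agent's guarantee limits what the other agents can gain by deviating.

**Theorem 5.3.** *Every safe mechanism has an instance with a pure Nash equilibrium in which*
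$$OPT/SW\ge\tfrac12\min\{n,\lfloor\log(m+1)\rfloor\}.$$
*Neither fairness nor regularity is needed, and the valuations can be taken to have no ties.*

*Proof.* Fix a ranking $\pi$ and let $\ell=\min\{n,\lfloor\log(m+1)\rfloor\}$. Take agents of types $1,\dots,\ell$, and give the rest uniform valuations. Perturb all valuations slightly so that they strictly decrease along $\pi$. We still have $OPT\ge\ell/2$.

Let every agent play a safety strategy for $\pi$. Each receives at least $|P|/n$ of every prefix $P$, and hence exactly $|P|/n$. Every payoff is $1/n$, so $SW=1$.

If one agent deviates, the others still receive at least $(n-1)|P|/n$ of every prefix. The deviator receives at most $|P|/n$, so its payoff is at most $1/n$. ∎

Envy-freeness is more restrictive, because a small group of agents can impose it on everybody. We can therefore use many nested sequences at once. The division into groups follows the matching lower bounds of [4, 6].

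**Theorem 5.4.** *Every regular, fair, $\alpha$-envy-free mechanism has price of anarchy*
$$\Omega\big(\min\{n/\alpha,\sqrt{(n\log m)/\alpha}\}\big).$$

*Proof.* Let $\ell=\min\{\lfloor\frac12\log m\rfloor,\lfloor n/(2\alpha)\rfloor\}$. If $\ell=0$, the claimed bound is at most a constant. Otherwise set $k=\lfloor\sqrt{n/(2\alpha\ell)}\rfloor\ge1$. Then $k\ell\le n/2$ and $k2^\ell\le\sqrt{nm}\le m$.

Choose rankings $\pi^1,\dots,\pi^k$ whose prefixes of size $2^\ell-1$ are disjoint. For each $c\in[k]$, create $\ell$ *specialists*, of types $1,\dots,\ell$ with respect to $\pi^c$. Then
$$OPT\ge\frac{k\ell}2\ge\frac14\sqrt{\frac{n\ell}{2\alpha}}.$$

The other agents are *guards*, with uniform valuations on $J$. Divide them into $k$ groups, each of size at least $\lfloor n/(2k)\rfloor\ge n/(4k)$. Each guard in group $c$ plays an $\alpha$-envy-free strategy for $\pi^c$.

With these strategies fixed, the game among the specialists has a mixed Nash equilibrium. By fairness, a guard has payoff $1/n$ whatever it plays. So we obtain an equilibrium of the whole game.

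Take any realized profile, and a specialist whose valuation is uniform on a prefix $P$ of $\pi^c$. Some guard in group $c$ receives at most $4k|P|/n$ of $P$. The specialist receives at most $\alpha$ times as much, so its payoff is at most $4\alpha k/n$. Hence
$$SW\le1+\frac{4\alpha k^2\ell}n\le3.\qquad∎$$

Together with Lemma 5.2, these two theorems complete the proofs of Theorems 3.2 and 3.3.

## 6 Related Problems

### 6.1 Ordinally Efficient Mechanisms

An allocation is *ordinally efficient* for a profile of rankings if no other allocation gives every agent at least as much of each of its prefixes. The outcomes of PS have this property [3]. Our safe mechanism, in contrast, returns the uniform allocation when everybody stays out. We show that some such waste is necessary.

Designate one safety strategy for each agent and ranking. Call these strategies *efficient* if every profile of them yields an ordinally efficient allocation for the corresponding rankings.

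**Theorem 6.1.** *Let $2\le n\le m$, and consider any mechanism with efficient safety strategies.*

*(a) Its pure price of anarchy is $\Omega(\min\{n,\sqrt{n\log m/\log n}\})$.*

*(b) If those strategies are also envy-free and $n$ divides $m$, its pure price of anarchy is $\Omega(\min\{n,\sqrt{n\log m}\})$, even for valuations with no ties.*

Part (b) shows that, under these additional assumptions, the indifferent guards of Theorem 5.4 are unnecessary. Both parts use the following lemma.

**Lemma 6.2.** *Let $G_1,\dots,G_k$ partition the agents, and let $A_1,\dots,A_k$ partition a set $A$ of items. Suppose the agents of $G_c$ rank $A_c$ above $A\setminus A_c$. If $x$ is ordinally efficient and $\sum_{i\in G_c}x_i(A)=|A_c|$ for every $c$, then $G_c$ receives all of $A_c$.*

*Proof.* For $c\ne c'$, weight the arc $c\to c'$ by the amount of $A_{c'}$ held by $G_c$. Each vertex has equal weight in and out. So if any weight is positive, there is a cycle of positive arcs.

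For each arc $c\to c'$ on this cycle, choose an agent of $G_c$ holding part of an item of $A_{c'}$. Pass a small amount $\varepsilon$ of that item to the agent chosen in $G_{c'}$. Each chosen agent replaces $\varepsilon$ of one item by $\varepsilon$ of a better one, contradicting efficiency. ∎

*Proof of Theorem 6.1.* In both parts we choose $\ell\in[n]$ and put $k=\lfloor\sqrt{n/\ell}\rfloor$. Divide the agents into $k$ groups of sizes
$$n_c\ge\lfloor n/k\rfloor\ge\max\{\ell,\ n/(2k)\}.$$
Each group has a common ranking, and its members play their designated strategies for it. We will show that this is an equilibrium with $SW=O(1)$ and $OPT=\Omega(k\ell)=\Omega(\sqrt{n\ell})$.

**(a)** We may assume $n\ge4$. Let $\ell=\min\{\lfloor n/4\rfloor,\lfloor\log m/\log n\rfloor\}$, so that $k\ge2$. For each $z\in[\ell]$, create a *level* consisting of blocks $A_{1z},\dots,A_{kz}$ with $|A_{cz}|=n_ck^{z-1}$. This uses $n$ items if $\ell=1$, and at most $nk^\ell\le n^\ell\le m$ items otherwise.

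Group $c$ ranks the levels in order, with its own block first within each level. Unused items come last. Let $Q_z$ be the union of the first $z$ levels. Then $|Q_z|\le2nk^{z-1}$, and so $|Q_{z-1}|\le4|A_{cz}|$.

For each $c$ and $z$, one member of group $c$ is a specialist with a uniform valuation on $Q_{z-1}\cup A_{cz}$. All other agents have uniform valuations on $J$. Giving each specialist its block shows that $OPT\ge k\ell/5$.

Each $Q_z$ is a prefix for everybody, so safety gives each agent exactly $|Q_z|/n$ of it. Each agent thus receives $k^{z-1}$ from level $z$. By Lemma 6.2, all of this comes from its own block.

Specialist $(c,z)$ therefore receives $|Q_z|/n$ units of the items it values. It cannot obtain more by deviating, since the others secure the rest of $Q_z$. Likewise, every other agent receives $m/n$ items and cannot obtain more. So the profile is an equilibrium. A specialist has payoff at most $2/n_c\le4k/n$, and hence $SW\le1+4k^2\ell/n\le5$.

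**(b)** We may assume $m\ge16$. Let $\ell=\min\{n,\lfloor\frac12\log m\rfloor-1\}$. Partition $J$ into blocks with
$$|A_c|=n_cm/n\ge m/(2k)\ge2^\ell.$$
Group $c$ ranks $A_c$ first. By safety and Lemma 6.2, it receives exactly $A_c$. By envy-freeness, its members share each of these items equally.

Let $P$ be a prefix of this group's ranking. Each member thus receives $\min\{|P|/n_c,\ m/n\}$ of $P$. A deviating member receives at most $|P|/n_c$, since each other member receives at least as much of $P$ as it does. It also receives at most $m/n$, by the safety of the other agents. So the profile is an equilibrium for all consistent valuations.

Give each group agents of types $1,\dots,\ell$, and give the rest uniform valuations. Then $OPT\ge k\ell/2$ and $SW\le1+2k^2\ell/n\le3$. A small consistent perturbation removes all ties. ∎

### 6.2 Ordinal Mechanisms

The bids in $\mathrm{PPS}_g$ can be encoded in the ranking, at the cost of treating the items asymmetrically.

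**Corollary 6.3.** *The upper bound of Theorem 3.3 is attained by a fair ordinal mechanism in which truthtelling is an $\alpha$-envy-free strategy.*

*Proof.* For $m<12$, use PS. Otherwise, the number of integer bid vectors is at most $2^{2N-1}\le2m^2\le\lfloor m/2\rfloor!$. Fix a map from the permutations of $\lfloor m/2\rfloor$ symbols onto these vectors. Run $\mathrm{PPS}_g$, reading each agent's bids from the relative order of the names of its last $\lfloor m/2\rfloor$ items. Fairness and the envy bound are unchanged.

An agent can choose its integer bids and its first $\lceil m/2\rceil$ items freely. Fewer than $m/8$ items are exhausted by time $T_L$, so nobody reaches the later positions before then. The proof of Lemma 4.3 counts only consumption up to $T_L$, and so still applies. Ranking the first $\lceil m/2\rceil$ items truthfully secures a payoff of $1/(4n)$. The proof in Section 5.1 now goes through with $SW\ge\frac14$. ∎

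## 7 Conclusion

We determined, up to constant factors, the optimal mixed price of anarchy of regular, fair mechanisms under safety and under every envy ratio. Three questions remain open.

1. Does the upper bound of Theorem 3.2 extend to coarse correlated equilibria? Lemma 5.1 uses a deviation that depends on the strategy drawn for the agent.
2. Can the bound of Theorem 3.3 be attained, for all $\alpha$, by an ordinal mechanism that treats the items symmetrically?
3. Theorem 6.1(a) leaves a gap of at most $O(\sqrt{\log n})$ to PS. In particular, does some mechanism with efficient safety strategies have price of anarchy $O(\sqrt n)$ when $m=n$?

## Appendix A. Continuity of Paced Probabilistic Serial

Each strategy set is a finite disjoint union of compact simplices, one per ranking. So it suffices to fix the rankings and prove continuity in the bids.

If $g_z=1$, the speeds in phase $z$ do not depend on the bids. If $g_z>1$, the function $\lambda\mapsto\sum_i\min\{g_z,\lambda b_{iz}\}$ is strictly increasing until it reaches $Kg_z>K$. It is also continuous in the bids. Hence $\lambda_z$, and with it every speed, is continuous in the bids.

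Fix $0<\varepsilon<1$. Apply Lemma 4.1 in both directions with $C=\emptyset$. For sufficiently close bids, $|r_j(t)-r'_j(t)|\le\varepsilon$ for all $j$ and $t$.

Suppose $j$ runs out at time $t_j$ in one run and is still available in the other. There at most $\varepsilon<1$ of it remains, so some agent has begun consuming it. That agent continues, at speed at least $\frac12$, until it runs out. Thus $|t_j-t'_j|\le2\varepsilon$.

Finally, $x_i(P)=W_i(\max_{j\in P}t_j)$ for each non-empty prefix $P$ of $\pi_i$. These quantities are continuous in the bids, and they determine the allocation. ∎
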